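# Group Complete-$S$ Pliable Index Coding with Unequal Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies group complete-$S$ PICOD($t$) problems whose $m$ groups may have different sizes. When $S$ is a singleton or a set of consecutive integers, the optimal rate is shown to equal an explicit weighted sum of harmonic numbers, up to an additive term. That term is bounded independently of $t$ and the group sizes, and it vanishes under a divisibility condition. Broadcast codes, which convey the same messages to everyone, can lose a factor of order $m/\log m$ even for singleton $S$. For arbitrary $S$, the optimal rate is determined to within $b=m-\min S$ transmissions if the groups are equal or if $\min S+\max S\ge m-1$. An exact formula is obtained for all group sizes and all feasible $t$ when $m\ge b2^b$, and this threshold is shown to be sharp up to a factor polynomial in $b$.

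## I. Introduction

In index coding [1], [2], a server uses one noiseless transmission to serve many receivers, each of which already holds some messages and asks for a particular other one. Pliable index coding [3], or PICOD($t$), relaxes the demands so that any $t$ new messages satisfy a receiver. In both problems, the aim is to minimize the length of the transmission relative to the length of a message.

The standard converse tools for index coding are the maximum acyclic induced subgraph (MAIS) bound [2] and the polymatroid bound [4]. Exact solutions are known for special classes. One is the single-uniprior problem, which has been solved even for messages of unequal lengths [5].

For PICOD, general codes come from randomized and greedy algorithms [3], [6] and from conflict-free colorings [7]. A converse must cover every choice of decoded messages. For $t=1$, such converses have been derived from the pattern of absent receivers [8].

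Liu and Tuninetti [9] studied complete-$S$ problems, which have a receiver for every side-information set whose size lies in $S$. For consecutive $S$ and $m$ messages, they proved that the optimal rate is $\min\{\max S+t,\,m-\min S\}$. Eghbal, Vellambi, Ong, and Sadeghi [10] replaced the messages by $m$ groups of $g$ messages, with receivers holding whole groups. For $S=\{s\}$, they achieved the rate
$$\min\Big\{s+t,\ \Big\lceil \frac{t}{m-s}\Big\rceil(m-s)\Big\}.$$
They proved it optimal for $t>(g-1)(m-s)$, and optimal among broadcast codes otherwise. Classes of messages also appear in content-type coding [11] and pliable private information retrieval [12], where they describe what a receiver wants.

In this work, we ask what happens when the groups have different sizes. With equal groups and singleton $S$, a requested message costs one transmission, apart from rounding. We show that this fails once the demand exhausts a small group. Place the $\lambda$-th message of every group in row $\lambda$. A request served from a row of $n$ messages then costs
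$$1+\frac1{n-s+1}+\frac1{n-s+2}+\cdots+\frac1{\min\{n,m-s\}}$$
transmissions, and that row serves $n-s$ requests. Filling the rows in order gives the optimal rate up to a bounded additive term. The same description holds for consecutive $S$ (Theorems 1 and 2). It implies that broadcast codes can be far from optimal (Theorem 6).

For arbitrary $S$, we find the rate to within $b=m-\min S$ when the demand exhausts at most $\min S$ groups (Theorem 3). This covers every equal-group problem defined in [10]. Theorem 4 gives exact rates in two regimes, one of which is $m\ge b2^b$. Theorem 5 shows that the formula can fail for $m$ as large as $2^b/b^8$. We do not determine the additive term in general, so our results complement the exact formulas of [9] and [10].

Stacking MDS codes of different lengths is an idea from priority encoding transmission [13] and multilevel diversity coding [14]. The averaging used for Theorem 3 is the argument behind Han's inequality [15]. The main new ingredient is the converse for unequal groups, which exchanges known and unknown groups to compare an arbitrary code with an explicit set function.

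Section II states the problem, Section III collects the tools, and Section IV contains the results. The longer proofs are in the appendix.

## II. Problem Formulation

Write $[j]=\{1,\dots,j\}$ and $h_j=1+\frac12+\dots+\frac1j$. An instance is specified as follows.

- The server has $m$ disjoint groups of messages $\mathcal G_1,\dots,\mathcal G_m$, of sizes $0\le g_1\le\dots\le g_m$. The messages are independent and uniform on $\mathbb F^L$, where $\mathbb F$ is a finite field. We put $\gamma_j=g_1+\dots+g_j$ and $\gamma_0=0$.
- A nonempty set $S\subseteq\{0,\dots,m-1\}$ is given. For every $K\subseteq[m]$ with $m-|K|\in S$, there is a receiver that misses the groups indexed by $K$ and holds all the others. We call it *receiver $K$*.
- Every receiver wants any $t\ge1$ messages that it does not hold.

We call $S$ *consecutive* if it is an interval of integers, possibly a singleton. Throughout,
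$$s=\max S,\quad s_0=\min S,\quad a=m-s,\quad b=m-s_0,\quad \mu=\min\{s,b-1\}.$$
Thus each receiver misses between $a$ and $b$ groups. The demands are feasible exactly when $t\le\gamma_a$, which we assume. The setting of [10] is $g_1=\dots=g_m$.

A *decoding choice* assigns to each receiver at least $t$ of its missing messages. A code for that choice maps the messages to a word $Y\in\mathbb F^\ell$, from which every receiver recovers its assigned messages using its side information. The rate of the code is $\ell/L$. The infimum over $L$, decoding choices, and codes, linear or not, is $R^*=R^*(\mathbf g,S,t)$, where $\mathbf g=(g_1,\dots,g_m)$.

Following [10], a *broadcast code* is one in which a message assigned to some receiver is assigned to every receiver that misses it.

For example, let $S=\{1\}$ and $t=4$, with groups $\{A_1\}$, $\{B_1,B_2,B_3\}$, and $\{C_1,C_2,C_3\}$. The holders of the second and third groups need everything they miss. A broadcast code must therefore give six messages to the holder of the first group, so its rate is at least 6. However, the five transmissions
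$$A_1+B_1,\quad A_1+C_1,\quad B_2,\quad C_2,\quad B_3+C_3$$
satisfy all three receivers. Theorem 2 shows that this rate is optimal.

## III. Required Notions and Tools

*Row $\lambda$* consists of the $\lambda$-th message of every group that has one. Let $U_\lambda=\{i:g_i\ge\lambda\}$ and $n_\lambda=|U_\lambda|$. Let $w$ be the least integer such that
$$\sum_{i=1}^a\min\{g_i,w\}\ge t. \tag{1}$$
This is the number of rows needed by receiver $[a]$, which holds the $s$ largest groups. We call group $i$ *exhausted* if $g_i<w$. Since $w\le g_a$, at most $a-1$ groups are exhausted.

For $\lambda\le w$, put
$$a_\lambda=n_\lambda-s,\qquad b_\lambda=\min\{n_\lambda,b\}.$$
Every receiver $K$ satisfies $1\le a_\lambda\le|K\cap U_\lambda|\le b_\lambda$, and receiver $[a]$ misses exactly $a_\lambda$ messages of row $\lambda$. We can therefore write $t=t_1+\dots+t_w$, where $t_\lambda=a_\lambda$ for $\lambda<w$ and $1\le t_w\le a_w$. Row $\lambda\le w$ is *full* if $t_\lambda=a_\lambda$. Define
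$$\rho_\lambda=1+h_{b_\lambda}-h_{a_\lambda}=1+\sum_{e=1}^{b_\lambda-a_\lambda}\frac1{a_\lambda+e},\qquad \bar R=\sum_{\lambda=1}^w t_\lambda\rho_\lambda. \tag{2}$$
The sequence $a_\lambda$ is nonincreasing. The sequence $b_\lambda-a_\lambda=\min\{s,b-a_\lambda\}$ is nondecreasing and at most $\mu$. Hence $1\le\rho_1\le\dots\le\rho_w\le h_{\mu+1}$.

For achievability, we identify $\mathbb F^L$ with a sufficiently large extension field. To *send row $\lambda$ at length $r$* is to transmit its product with an $r\times n_\lambda$ Vandermonde matrix with distinct nodes. This MDS code has rate $r$, and it reveals the row to every receiver that misses at most $r$ of its messages.

For converses, fix a code of rate $R$. With logarithms to base $|\mathbb F|$, put
$$f(B)=\frac1L H\big(Y\mid \mathcal G_j,\ j\notin B\big),\qquad B\subseteq[m].$$
For any set function $F$ and $i\in B$, write $\partial_iF(B)=F(B)-F(B\setminus\{i\})$. The following lemma is the polymatroid bound [4], applied to groups.

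**Lemma 1.** The function $f$ has the following properties.

- **P1.** $f(\emptyset)=0$ and $f(B)\le R$.
- **P2.** $0\le\partial_if(B)\le g_i$.
- **P3.** If $i\in B\subseteq B'$, then $\partial_if(B)\ge\partial_if(B')$.
- **P4.** If receiver $K$ decodes $c$ messages of group $i\in K$, then $\partial_if(K)\ge c$. In particular, $\sum_{i\in K}\lfloor\partial_if(K)\rfloor\ge t$.
- **P5.** $f(B)\ge\sum_{i\in B}\partial_if(B)$.

*Proof:* P1 holds because $Y$ is a function of the messages and has $RL$ symbols. Independence of the groups gives
$$\partial_if(B)=\tfrac1L I(\mathcal G_i;Y\mid\mathcal G_j,\ j\notin B)=g_i-\tfrac1LH(\mathcal G_i\mid Y,\ \mathcal G_j,\ j\notin B).$$
This yields P2 and P4. It also yields P3, since conditioning does not increase entropy. For P5, add the elements of $B$ one at a time and apply P3 to each increment. ∎

**Corollary 1.** Let $m-k\in S$ and $z\le k$. Every $z$-set $B\subseteq[m]$ disjoint from $[k-z]$ satisfies
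$$\sum_{i\in B}\lfloor\partial_if(B)\rfloor\ge t-\gamma_{k-z}.$$

*Proof:* Apply P4 to receiver $B\cup[k-z]$. Then use P2 on $[k-z]$ and P3 on $B$. ∎

## IV. New Results

We first give a code for consecutive $S$. For equal groups and singleton $S$, it reduces to the scheme of [10].

**Theorem 1.** Let $S$ be consecutive, and let $d$ be the number of distinct group sizes. Then
$$R^*\le\bar R+\min\big\{(d+1)\mu,\ 3\sqrt{\mu t}+4\mu\big\}.$$
If $t$ and all the $g_i$ are multiples of $\operatorname{lcm}(1,\dots,b)$, then $R^*\le\bar R$.

*Proof:* Partition the full rows into intervals, called *stages*.

- A stage $\{p,\dots,q\}$ is responsible for $V=a_p+\dots+a_q$ requests. Each of its rows $\lambda$ is sent at length $r_\lambda$, defined as the largest integer $y\le b_\lambda$ such that
$$\sum_{\nu=p}^{\lambda-1}\max\{y,a_\nu\}<V. \tag{3}$$
The value $y=a_\lambda$ qualifies, so $a_\lambda\le r_\lambda\le b_\lambda$.
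- If row $w$ is not full, the server either sends it at length $b_w$ or sends $t_w+s$ of its messages uncoded, whichever is shorter. Either option gives every receiver at least $t_w$ messages, and the shorter has rate at most $t_w+\mu$.

Fix a stage and a receiver $K$, and put $y_\lambda=|K\cap U_\lambda|$. If $y_\lambda\le r_\lambda$ throughout the stage, the receiver decodes at least $V$ messages from it. Otherwise, let $\lambda$ be the first row of the stage with $y_\lambda>r_\lambda$. Then (3) fails for $y=y_\lambda$, so the earlier rows have already supplied
$$\sum_{\nu=p}^{\lambda-1}y_\nu\ge\sum_{\nu=p}^{\lambda-1}\max\{y_\lambda,a_\nu\}\ge V$$
messages. The code is therefore valid for every partition. The appendix chooses the partition and computes the rate. ∎

The converse rests on an ancillary result that bounds the information obtained by every receiver. For $B\subseteq[m]$, define
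$$\Phi(B)=\sum_{\lambda=1}^w t_\lambda\sum_{y=1}^{|B\cap U_\lambda|}\frac1{\max\{y,a_\lambda\}}.$$

**Lemma 2.** If $S$ is consecutive, then $f(K)\ge\Phi(K)$ for every code and every receiver $K$.

*Proof:* Add $s-s_0$ empty groups and renumber the groups by size. A choice of $s$ groups from the enlarged collection contains between $s_0$ and $s$ original groups, and every such set of original groups arises. Empty groups affect neither the rows, the numbers $a_\lambda$ and $t_\lambda$, nor the values of $f$ and $\Phi$. We may thus assume that $S=\{s\}$.

For a receiver $K$ and $i\in K$, the inequality $|K\cap U_\lambda|\ge a_\lambda$ gives
$$\partial_i\Phi(K)=\sum_{\lambda\le\min\{w,g_i\}}\frac{t_\lambda}{|K\cap U_\lambda|}.$$
We use three facts.

- **F1.** $\sum_{i\in K}\partial_i\Phi(K)=t$. Indeed, row $\lambda$ contributes to exactly $|K\cap U_\lambda|$ of the terms.
- **F2.** If group $i$ is exhausted and $[i]\subseteq K$, then $\partial_i\Phi(K)=g_i$. For $\lambda\le g_i$, all $s$ groups held by the receiver lie in $U_\lambda$, and so $|K\cap U_\lambda|=a_\lambda=t_\lambda$.
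- **F3.** If receiver $K$ holds no exhausted group, then $\Phi(K)=t$. In this case $|K\cap U_\lambda|=a_\lambda$ for all $\lambda\le w$.

Let $\Delta=f-\Phi$. Among the receivers that minimize $\Delta$, choose $K$ with the smallest $\sum_{i\in K}i$. We claim that it holds no exhausted group.

Suppose otherwise, and let $j$ be the least index outside $K$. Then groups $1,\dots,j$ are exhausted. By P4 and F1,
$$\sum_{i\in K}\partial_i\Delta(K)\ge0.$$
By P2 and F2, the terms with $i<j$ are nonpositive. There is at least one term with $i>j$, because $K$ meets $U_w$. Hence $\partial_i\Delta(K)\ge0$ for some $i\in K$ with $i>j$.

Now consider receiver $K'=(K\setminus\{i\})\cup\{j\}$. Since $[j]\subseteq K'$, P2 and F2 give $\partial_j\Delta(K')\le0$. Therefore
$$\Delta(K')=\Delta(K)-\partial_i\Delta(K)+\partial_j\Delta(K')\le\Delta(K).$$
As $j<i$, this contradicts the choice of $K$ and proves the claim.

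Finally, P4, P5, and F3 give $f(K)\ge t=\Phi(K)$. The minimum of $\Delta$ over the receivers is thus nonnegative. ∎

**Theorem 2.** Let $S$ be consecutive. For all group sizes and all $t\le\gamma_a$,
$$\bar R\le R^*\le\bar R+\min\big\{(d+1)\mu,\ 3\sqrt{\mu t}+4\mu\big\}.$$
Moreover, $R^*(N\mathbf g,S,Nt)/N\to\bar R$ as $N\to\infty$, with equality whenever $\operatorname{lcm}(1,\dots,b)$ divides $N$.

*Proof:* Let $K$ index the $b$ largest groups. Then $|K\cap U_\lambda|=b_\lambda$ for $\lambda\le w$, so $\Phi(K)=\bar R$. The lower bound follows from Lemma 2 and P1.

Scaling $\mathbf g$ and $t$ by $N$ repeats each row $N$ times and multiplies $\bar R$ by $N$. It leaves $d$ and $\mu$ unchanged, so Theorem 1 gives the remaining claims. ∎

**Remark 1.** Since $\bar R\ge t$, the ratio $R^*/\bar R$ tends to 1 whenever $\mu/t\to0$, even if $m$ grows. For $S=\{s\}$ with $s\ge1$, we have $\bar R=t$ exactly when $t\le(m-s)g_1$. Beyond that point, the cost of a further request rises each time another group is exhausted.

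We now allow $S$ to be arbitrary. For $y\in[b]$, let
$$\delta_y=\max\Big\{\frac{t-\gamma_{k-z}}{z}:\ m-k\in S,\ y\le z\le k\Big\}. \tag{4}$$
Note that $\delta_1\ge\dots\ge\delta_b>0$.

**Theorem 3.** Every instance satisfies $R^*\le\sum_{y=1}^b\lceil\delta_y\rceil$. If at most $s_0$ groups are exhausted, then also $R^*\ge\sum_{y=1}^b\delta_y$. This condition holds whenever the groups are equal or $s_0+s\ge m-1$.

*Proof:* Send each row $\lambda$ at length $r_\lambda=|\{y:\delta_y>\lambda-1\}|$. The total rate is at most $\sum_y\lceil\delta_y\rceil$.

Consider a receiver $K$ with $|K|=k$. If $|K\cap U_\lambda|\le r_\lambda$ for every $\lambda$, it decodes everything it misses. Otherwise, let $\lambda$ be the first row with $z=|K\cap U_\lambda|>r_\lambda$. Then $\delta_z\le\lambda-1$. The earlier rows supply all of $k-z$ missing groups, and $\lambda-1$ messages from each of the other $z$. This is at least $\gamma_{k-z}+z\delta_z\ge t$ messages.

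The lower bound is proved in the appendix. For the last claim, equal groups are never exhausted, and in general at most $a-1=m-s-1$ groups are. ∎

**Corollary 2.** Let the groups be equal. Write $\{m-s':s'\in S\}=\{k_1<\dots<k_u\}$ and $k_0=0$. Then
$$0\le R^*-t\sum_{j=1}^u\frac{k_j-k_{j-1}}{k_j}<b.$$

*Proof:* If the common size is $g$, then $t\le kg$ implies $(t-(k-z)g)/z\le t/k$. Hence $\delta_y=t/k_j$ for $k_{j-1}<y\le k_j$. ∎

The next result gives two regimes in which the upper bound of Theorem 3 is exact.

**Theorem 4.** We have $R^*=\sum_{y=1}^b\lceil\delta_y\rceil$ in each of the following cases.

- (a) $S$ is consecutive, at most $s_0$ groups are exhausted, and row $w$ is full.
- (b) $m\ge b2^b$, with $S$, the group sizes, and $t\le\gamma_a$ otherwise arbitrary.

*Proof:* In each case, we find $b$ groups and remove them in an order that decreases $f$ by at least the stated sum. The details are in the appendix. ∎

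For example, if the groups are equal, $S$ is consecutive, and $a$ divides $t$, then part (a) gives
$$R^*=t+\sum_{y=a+1}^b\lceil t/y\rceil.$$
For the sizes $g_i=i$, with $m=2a-1$, $S=\{a-1\}$, and $t=a(a+1)/2$, it gives $R^*=a^2-\lfloor(a-1)^2/4\rfloor$.

For ungrouped messages, the formula in part (b) reads $R^*=b$, and by [9] it already holds for $m\ge2b$. With groups, an exponential threshold is necessary.

**Theorem 5.** Let $4\le b\le m\le2^b/b^8$. There is an instance with $m$ equal groups and consecutive $S$, with $m-\min S=b$, for which $R^*\le\sum_{y=1}^b\lceil\delta_y\rceil-1$.

*Proof:* We replace some MDS matrices in the code of Theorem 3 by matrices with prescribed dependencies, chosen from a partial Steiner system. This allows one row to be shortened. The construction is in the appendix. ∎

Lastly, we measure what is lost by using only broadcast codes.

**Theorem 6.** Let $S$ be consecutive, let $R'$ be the optimal rate among broadcast codes, and put $\bar R'=\sum_{\lambda=1}^w t_\lambda b_\lambda/a_\lambda$. Then
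$$\bar R'\le R'\le\bar R'+\mu\qquad\text{and}\qquad\bar R'\le\frac{\mu+1}{h_{\mu+1}}\,\bar R.$$
For each $m$ and each consecutive $S$, there is a sequence of instances with nonempty groups along which $R'/R^*\to(\mu+1)/h_{\mu+1}$.

*Proof:* We compare the receivers that decode the fewest and the most messages. The details are in the appendix. ∎

For $S=\{\lfloor m/2\rfloor\}$, this factor is asymptotic to $m/(2\ln m)$.

**Remark 2.** Two questions remain open here. One is the exact additive term in Theorem 2 for general parameters. The other is the leading term of $R^*$ when $S$ is not consecutive and more than $s_0$ groups are exhausted.

# Appendix

## Proof of Theorem 1

It remains to bound the rate. Define the *excess* of a stage $\{p,\dots,q\}$ to be $\sum_{\lambda=p}^q(r_\lambda-a_\lambda\rho_\lambda)$. The rate of the code exceeds $\bar R$ by at most the total excess of the stages, plus $\mu$ if row $w$ is not full. We estimate the excess in two ways.

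*First estimate.* Throughout the stage, $0\le r_\lambda-a_\lambda\le b_q-a_q$. If the $j$-th row of the stage has $r_\lambda\ge a_\lambda+e$, then (3) gives $(j-1)(a_q+e)<V$. At most $\lceil V/(a_q+e)\rceil$ rows have this property, so
$$\sum_{\lambda=p}^q r_\lambda\le V+\sum_{e=1}^{b_q-a_q}\Big\lceil\frac V{a_q+e}\Big\rceil\le V\rho_q+\mu. \tag{5}$$
The excess is therefore at most
$$V(\rho_q-\rho_p)+\mu. \tag{6}$$

*Second estimate.* Fix $y\in[b_p]$. The rows of the stage with $a_\lambda\ge y$ form an initial segment, say of $c$ rows. Let $V'$ be the sum of $a_\lambda$ over the other rows. If $j\ge1$ and the $(c+j)$-th row has length at least $y$, then (3) gives $(j-1)y<V'$. So at most $c+\lceil V'/y\rceil$ rows have length at least $y$. Summing over $y$ gives
$$\sum_{\lambda=p}^q r_\lambda\le\sum_{y=1}^{b_p}\Big\lceil\sum_{\lambda=p}^q\frac{a_\lambda}{\max\{y,a_\lambda\}}\Big\rceil .$$
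Without the ceilings, the right side equals $\sum_\lambda a_\lambda(\rho_\lambda+h_{b_p}-h_{b_\lambda})$. The ceiling at $y=1$ has no effect. The excess is therefore at most
$$V\ln(b_p/b_q)+b_p-1. \tag{7}$$

*The bound $(d+1)\mu$.* Take the stages to be the maximal intervals of full rows on which $n_\lambda$ is constant. There are at most $d$ of them, and each has excess at most $\mu$ by (6).

*The divisible case.* Suppose that $\Lambda=\operatorname{lcm}(1,\dots,b)$ divides $t$ and every $g_i$. Split $[w]$ into maximal intervals on which $n_\lambda$ is constant. Each interval except the last has length divisible by $\Lambda$. As $\Lambda$ also divides $t$, the sum of $t_\lambda$ over every interval, including the last, is divisible by $\Lambda$.

Since $a_w$ divides $\Lambda$, it follows that row $w$ is full. With these intervals as stages, the ceilings in (5) have no effect, and no stage has positive excess.

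*The bound $3\sqrt{\mu t}+4\mu$.* The case $\mu=0$ is covered by the bound $(d+1)\mu$. Otherwise, let $J=\lceil\frac12\sqrt{t/\mu}\rceil$ and split the full rows into two intervals.

- On the rows with $n_\lambda>2s$, we have $a_\lambda>s$, so $1\le\rho_\lambda\le1+\ln2$. Divide them into at most $J$ stages with $\rho_q-\rho_p\le(\ln2)/J$, and apply (6).
- On the rows with $s<n_\lambda\le2s$, the nonincreasing sequence $b_\lambda$ varies by a factor less than 2, and $b_\lambda-1\le2\mu$. Divide them into at most $J$ stages with $\ln(b_p/b_q)\le(\ln2)/J$, and apply (7).

The values of $V$ sum to at most $t$. The rate thus exceeds $\bar R$ by at most
$$\frac{t\ln2}{J}+3J\mu+\mu\le\Big(2\ln2+\frac32\Big)\sqrt{\mu t}+4\mu\le3\sqrt{\mu t}+4\mu.\qquad∎$$

## Proof of Theorem 3

Assume that at most $s_0$ groups are exhausted. We first show that the maximum in (4) is attained with $k-z\le s_0$.

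Let $k\ge a$ and $s_0\le j\le k-2$. Since $g_{j+1}\ge w$, (1) gives $t\le\gamma_j+(k-j)g_{j+1}$. This rearranges to
$$\frac{t-\gamma_{j+1}}{k-j-1}\le\frac{t-\gamma_j}{k-j}.$$
Hence, as long as $k-z>s_0$, increasing $z$ by one does not decrease the fraction in (4).

Let $E=\{s_0+1,\dots,m\}$, so that $|E|=b$. Let $\beta_y$ be the average of $\partial_if(B)$ over all $y$-sets $B\subseteq E$ and all $i\in B$. Adding the elements of $E$ in a uniformly random order shows that $f(E)=\sum_{y=1}^b\beta_y$. By P3, $\beta_1\ge\dots\ge\beta_b$.

Given $y$, choose a maximizing pair $(k,z)$ in (4) with $k-z\le s_0$. Corollary 1 applies to every $z$-subset of $E$, so
$$\beta_y\ge\beta_z\ge\frac{t-\gamma_{k-z}}z=\delta_y.$$
Therefore $R\ge f(E)\ge\sum_y\delta_y$. ∎

## Proof of Theorem 4

The upper bound is given by Theorem 3. We prove the lower bound in each case.

*Case (a).* Since $S$ is consecutive, the best $k$ for a given $z$ in (4) is $\max\{a,z\}$. Let $\epsilon_z$ be the resulting fraction, so that $\delta_y=\max_{y\le z\le b}\epsilon_z$. Row $w$ is full, so equality holds in (1). The exhausted groups are the first $a-a_w$. It follows that:

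- For $z\le a_w$, we have $\epsilon_z\le w$, with equality at $z=a_w$.
- For $a_w\le z\le a$, $\epsilon_z$ is the average of the $z$ largest numbers among $\min\{g_i,w\}$, $i\in[a]$.
- For $z\ge a$, we have $\epsilon_z=t/z$.

Thus $\epsilon_z$ is nonincreasing for $z\ge a_w$. Consequently, $\delta_y=w$ for $y\le a_w$, and $\delta_y=\epsilon_y$ for $y\ge a_w$.

Let $E=\{s_0+1,\dots,m\}$. Because $a-a_w\le s_0$, Corollary 1 gives
$$\sum_{i\in B}\lfloor\partial_if(B)\rfloor\ge y\delta_y$$
for every $y$-set $B\subseteq E$ with $y\ge a_w$. Such a set has an element whose removal decreases $f$ by at least $\lceil\delta_y\rceil$.

Starting from $E$, remove such elements until $a_w$ remain. By P5 and the same inequality, the remaining set has $f\ge a_ww$. Therefore
$$R\ge f(E)\ge a_ww+\sum_{y=a_w+1}^b\lceil\delta_y\rceil=\sum_{y=1}^b\lceil\delta_y\rceil.$$

*Case (b).* Let $E'=\{b,\dots,m\}$. For $y\in[b]$, call a $y$-set $B\subseteq E'$ *bad* if $\partial_if(B)<\lceil\delta_y\rceil$ for all $i\in B$.

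We claim that a $(y-1)$-set lies in at most $b-1$ bad $y$-sets. Let $(k,z)$ attain the maximum in (4). If the $(y-1)$-set lay in $z-y+1$ bad $y$-sets, their union would be a $z$-set $Z\subseteq E'$. By P3,
$$\lfloor\partial_if(Z)\rfloor\le\lceil\delta_y\rceil-1<\delta_y\qquad\text{for all }i\in Z.$$
Since $k-z\le b-1$, this contradicts Corollary 1. So there are at most $z-y\le b-1$ such bad sets.

Now choose elements of $E'$ one at a time, never creating a bad subset. After $j\le b-1$ choices, at most $j+2^j(b-1)$ elements are unavailable. This is less than $|E'|=m-b+1$ when $m\ge b2^b$. We thus obtain a $b$-set $E$ with no bad subset.

Every $y$-subset of $E$ has an element whose removal decreases $f$ by at least $\lceil\delta_y\rceil$. Removing such elements in turn gives $R\ge f(E)\ge\sum_y\lceil\delta_y\rceil$. ∎

## Proof of Theorem 5

Put $r=\lfloor b/2\rfloor$ and $a=r+1$, so that $a<b$. Let $S=\{m-b,\dots,m-a\}$.

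*Step 1: A family of blocks.* We need a family of $r$-subsets of $[m]$, called blocks, such that every $a$-set contains at most one block and every $b$-set contains at least one. Such a family is a partial Steiner system with small independence number. Probabilistic constructions of these are known [16]. We give a direct argument because $r$ grows with $b$.

Define the distance between $r$-sets $C$ and $C'$ to be $|C\setminus C'|$. Give the $r$-sets independent uniform weights in $[0,1]$. Declare a set to be a block if it is lighter than every set at distance 1 from it. No two blocks are then at distance 1, so an $a$-set contains at most one. Each $r$-set is a block with probability
$$\frac1{1+r(m-r)}\ge\frac1{bm}.$$

Fix a $b$-set. It has $\binom br\ge2^b/b$ subsets of size $r$, and at most $b^4$ of them lie within distance 2 of any given one. We can therefore greedily select at least $2^b/b^5$ of them at pairwise distance at least 3.

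The events that the selected sets are blocks depend on disjoint collections of weights, so they are independent. The probability that the $b$-set contains no block is thus at most
$$\exp\big(-2^b/(b^6m)\big)\le e^{-b^2}.$$
There are at most $m^b\le2^{b^2}$ sets of size $b$. By the union bound, the required family exists. Call a set *marked* if it contains a block.

*Step 2: Matrices with a prescribed dependency.* Let $C\subseteq[m]$ and $2\le|C|\le k<m$. Over a sufficiently large field, there is a $k\times m$ matrix $M(C,k)$ in which the columns indexed by any set $B$ have rank
$$\begin{cases}\min\{k,|B|-1\},&C\subseteq B,\\ \min\{k,|B|\},&C\not\subseteq B.\end{cases}$$
To obtain it, take $m$ vectors whose only linear relation, up to scaling, is that those indexed by $C$ sum to zero. Then apply a generic linear map to dimension $k$.

When a row is encoded by a matrix, receiver $K$ decodes its message from group $i\in K$ if deleting column $i$ lowers the rank of the columns indexed by $K$. For $M(C,k)$, this gives two facts.

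- **F4.** If $C\not\subseteq K$ and $|K|\le k$, then receiver $K$ decodes the whole row.
- **F5.** If $C\subseteq K$ and $|K|\le k+1$, then it decodes the row's messages indexed by $K\setminus C$.

*Step 3: The code.* Take $t\equiv1\pmod{b!}$ and groups of size $\lceil t/a\rceil$. For $a\le k\le b$, the code of Theorem 3 has $\lceil t/k\rceil$ rows of length at least $k$. A receiver missing $k$ groups decodes $k\lceil t/k\rceil=t+k-1$ messages from them, so it can afford to lose $k-1$.

Choose $t$ so large that each length from $a$ to $b$ occurs in at least $2^m$ rows. Make the following changes, each in a different row.

- **M1.** For every block $C$, encode one row of length $a$ by $M(C,a)$.
- **M2.** For every marked set $C$ with $a<|C|<b$, encode one row of length $|C|$ by $M(C,|C|)$.
- **M3.** Send one row of length $b$ at length $b-1$ instead.

The rate drops by one. It remains to check that each receiver $K$, with $|K|=k$, has a net loss of at most $k-1$.

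- If $K$ is unmarked, then $k<b$, and by F4 the receiver loses nothing.
- If $K$ is marked and $k=a$, then it contains exactly one block. By F4 and F5, it loses at most $r=k-1$ messages.
- If $K$ is marked and $k>a$, then just one of its previously decoded rows is affected. This is the row assigned to $C=K$ in M2 if $k<b$, and the row in M3 if $k=b$. It therefore loses at most $k$ messages. By F5, it also gains a message from a row of length $k-1$. For $k=a+1$, use the row assigned to a block in $K$. For $k>a+1$, use the row assigned to a marked $(k-1)$-subset of $K$.

Every receiver still decodes at least $t$ messages. ∎

## Proof of Theorem 6

For the upper bound, send every full row at length $b_\lambda$. If row $w$ is not full, treat it as in Theorem 1. This is a broadcast code of rate at most $\bar R'+\mu$.

For the lower bound, suppose that a broadcast code of rate $R$ conveys $c_i\le g_i$ messages of group $i$. For $\lambda\ge1$, put
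$$n'_\lambda=|\{i:c_i\ge\lambda\}|\le n_\lambda,\qquad x_\lambda=\max\{n'_\lambda-s,0\}.$$
The receiver missing the $a$ groups with the smallest $c_i$ is assigned $\sum_\lambda x_\lambda$ messages, so $\sum_\lambda x_\lambda\ge t$. The receiver missing the $b$ groups with the largest $c_i$ is assigned $\sum_\lambda\min\{n'_\lambda,b\}$ messages. By P1, P4, and P5, this number is at most $R$.

Let $\pi_\lambda=b_\lambda/a_\lambda$ for $\lambda\le w$, and $\pi_\lambda=\pi_w$ for $\lambda>w$. The function $\min\{n,b\}/(n-s)$ is nonincreasing for $n>s$. Hence $\pi_\lambda$ is nondecreasing, and $\min\{n'_\lambda,b\}\ge\pi_\lambda x_\lambda$ for every $\lambda$. Since $x_\lambda\le t_\lambda$ for $\lambda<w$,
$$R\ge\sum_\lambda\pi_\lambda x_\lambda\ge\pi_wt-\sum_{\lambda<w}(\pi_w-\pi_\lambda)t_\lambda=\bar R'.$$

To compare $\bar R'$ with $\bar R$, fix $\lambda\le w$ and let $e=b_\lambda-a_\lambda\le\mu$. The ratio $\rho_\lambda/\pi_\lambda$ is the average of $b_\lambda$ numbers, namely $a_\lambda-1$ ones and the terms
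$$\frac{a_\lambda}{a_\lambda+j}\ge\frac1{1+j},\qquad j=0,\dots,e.$$
It is therefore at least $h_{e+1}/(e+1)\ge h_{\mu+1}/(\mu+1)$. This gives $\bar R'\le(\mu+1)\bar R/h_{\mu+1}$.

Finally, take $g_1=\dots=g_{a-1}=1$, $g_a=\dots=g_m=G$, and $t=a-1+G$. Rows $2,\dots,G$ have $a_\lambda=1$ and $b_\lambda=\mu+1$. As $G\to\infty$ with $m$ and $S$ fixed, the bounds above and Theorem 2 give
$$R'=(\mu+1)G+O(1),\qquad R^*=h_{\mu+1}G+O(1).$$
Hence $R'/R^*\to(\mu+1)/h_{\mu+1}$. ∎
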